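# Anderson acceleration with discarded rows: limits of row selection for short histories

Claude

*Autonomous unpublished manuscript*

**Summary.** Reduced Alternating Anderson acceleration computes the mixing coefficients from an unweighted subset of the $n$ rows of a least-squares problem. We study how many rows can be discarded for linear contractions with factor $c$. We assume that the history length $m$ is smaller than the mixing period $p$ and that selections preserve rank.

Suppose first that the number of discarded rows is fixed, and that $m$ is odd or $p$ is even. For large $n$, the fraction up to which a convergent selection always exists lies, asymptotically as $c\to1$, between $\sqrt{8p(1-c)}$ and $\sqrt{8(2p-m)(1-c)}$. The upper bound comes from contractions on which *every* sequence of selections diverges exponentially. The order $\sqrt{1-c}$ is also sharp for even $m\ge4$ and odd $p$.

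When the number of rows may vary between steps, we obtain divergence from a discarded fraction of order $(1-c)^{2/5}$, unless $m=2$ and $p$ is even. With that exception, every dimension $n>m$ has a contraction on which discarding one row per mixing step, however it is chosen, causes divergence.

## 1 Introduction

Anderson acceleration (AA) [1] improves a fixed-point iteration by combining recent iterates, with coefficients obtained from a tall least-squares problem. It converges on every linear contraction in the Euclidean norm [2]. When the fixed-point operator is cheap to evaluate, the least-squares solves can dominate the cost. Alternating AA [3] therefore mixes only once every $p$ iterations.

Lupo Pasini and Laiu [4] proposed a further saving, *Reduced Alternating AA*, in which only some rows of the least-squares problem are kept. The rows are chosen at random or by the size of the residual entries, and they are not rescaled. A backward error analysis for full history suggests that more rows can be discarded as the residual decreases. Barnafi and Lupo Pasini [5] extended that analysis to non-linear maps.

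Other related results concern a single solve or a particular sketch. Bucci and Durastante [6] proved that AA with full history and a fixed sketch is equivalent to sketched GMRES, and left limited memory open. Bergermann [7] bounded the distortion caused by deterministic row selection in Krylov methods. The loss from selecting rows in one least-squares problem is studied in [8–10]. Such a loss need not prevent convergence, because later steps may repair it. The closest negative result we know is due to Embree, Morgan and Nguyen [11], who showed that one particular weighting can make GMRES(1) stagnate where the unweighted method converges.

We ask what the best possible selection rule can guarantee. The rule may know the operator and plan the whole run in advance. For history length $m<p$ and rank-preserving selections, we prove the following.

- If the number of discarded rows is fixed, and $m$ is odd or $p$ is even, the fraction that can safely be discarded is determined within a factor $\sqrt{2-m/p}$ as $c\to1$ (Corollary 1). For $p=m+1$, the setting of the alternating Anderson–Picard method [12], this factor is $\sqrt{(m+2)/(m+1)}$.
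- Unless $m=2$ and $p$ is even, adapting the number of rows does not make any fixed fraction safe for all contractions. Even one discarded row per step can force divergence (Theorem 3).

To our knowledge, these are the first divergence results for AA that hold for all row selection rules at once.

Section 2 defines the method and gives a small example. Section 3 proves convergence when few rows are discarded, using standard tools. Section 4 contains the divergence results, which are the main contribution. Section 5 draws the consequences for Reduced Alternating AA, and Section 6 lists the cases that remain open.

## 2 Fixed-point iteration with reduced least-squares problems

### 2.1 Reduced Alternating AA

Let $G(\mathbf x)=H\mathbf x+\mathbf b$ on $\mathbb R^n$, with $\|H\|\le c<1$. All norms are Euclidean. Richardson's scheme for a matrix $A$ with relaxation parameter $\omega$ corresponds to $H=I-\omega A$.

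Put $\mathbf r^k=G(\mathbf x^k)-\mathbf x^k$. Let the columns of $X_k$ and $R_k$ be the last $\min\{k,m\}$ differences of consecutive iterates and residuals. At the mixing steps $k=zp$, $z\ge1$, the method sets

$$
\hat{\mathbf g}^k\in\operatorname*{argmin}_{\mathbf g}\|P_k(R_k\mathbf g-\mathbf r^k)\|,\qquad \mathbf x^{k+1}=G(\mathbf x^k-X_k\hat{\mathbf g}^k).
$$

Here $P_k$ is a diagonal matrix of zeros and ones, whose zeros mark the discarded rows. At all other steps, $\mathbf x^{k+1}=G(\mathbf x^k)$. With $\bar{\mathbf r}^k=\mathbf r^k-R_k\hat{\mathbf g}^k$ and $\bar{\mathbf r}^0=\mathbf r^0$, we have

$$
\mathbf r^{zp+j}=H^j\,\bar{\mathbf r}^{zp},\qquad 1\le j\le p. \tag{1}
$$

**Assumption 1.** Every selection satisfies $\operatorname{rank}(P_kR_k)=\operatorname{rank}(R_k)$.

In all our examples $R_k$ has full column rank, so this is the rank assumption of [4]. Some such condition is needed, since $P_k=0$ and $\hat{\mathbf g}^k=0$ would simply turn the mixing off.

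A *run* is any sequence of iterates generated under Assumption 1. We say that $H$ *defeats* a class of runs if there is a non-empty open cone of initial residuals from which, in every run of the class, $\|\mathbf r^k\|$ grows at least exponentially. If no rows are discarded, then $\|\bar{\mathbf r}^k\|\le\|\mathbf r^k\|$, and (1) gives convergence.

### 2.2 A two-dimensional example

Let $n=2$, $m=1$, $p=2$, and

$$
H=\frac16\begin{pmatrix}5&-3\\3&5\end{pmatrix},\qquad \|H\|=\frac{\sqrt{34}}6<1 .
$$

From $\mathbf r^0=(1,0)$ we get $\mathbf r^1=(5/6,1/2)$ and $\mathbf r^2=(4/9,5/6)$. Both lie on the line $12x_1+14x_2=17$. Keeping one row annihilates that entry of the mixed residual, which is therefore $(17/12,0)$ or $(0,17/14)$.

Since $H$ commutes with quarter turns, the argument repeats. The mixed residual grows by a factor of at least $17/14$ per cycle, whichever rows are kept.

## 3 Convergence analysis when few rows are discarded

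We combine the barrier method of Batson, Spielman and Srivastava [13] with the usual proof of Wielandt's inequality.

**Lemma 1.** *Let $\mathcal W\subset\mathbb R^n$ be a subspace of dimension at most $m+1$, let $1\le d<n$, and put*

$$
\eta=\frac{(\sqrt d+\sqrt{m+1})^2}{n-d}.
$$

*Some selection $P$ that discards exactly $d$ rows satisfies $\|P\mathbf w\|^2\ge(1-\eta)\|\mathbf w\|^2$ for all $\mathbf w\in\mathcal W$.*

*Proof.* Let $q_i^T$ be the rows of a matrix whose columns are an orthonormal basis of $\mathcal W$, so that $\sum_iq_iq_i^T=I$. For symmetric $B$ and $x>\lambda_{\max}(B)$, put $\Phi^x(B)=\operatorname{tr}(xI-B)^{-1}$. For $s>0$, put $W=((x+s)I-B)^{-1}$ and

$$
U(q)=\frac{q^TW^2q}{\Phi^x(B)-\Phi^{x+s}(B)}+q^TWq .
$$

The upper barrier lemma [13, Lemma 3.3] states that $U(q)\le1$ implies $\lambda_{\max}(B+qq^T)<x+s$ and $\Phi^{x+s}(B+qq^T)\le\Phi^x(B)$. Since $\Phi^x(B)-\Phi^{x+s}(B)\ge s\operatorname{tr}W^2$, we have $\sum_iU(q_i)\le 1/s+\Phi^x(B)$.

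Choose

$$
\Phi_0=\frac{(n-d)\sqrt{m+1}}{\sqrt d+\sqrt{m+1}},\qquad \frac1s=n-d-\Phi_0,
$$

and start from $B=0$ and $x=(m+1)/\Phi_0$. While fewer than $d$ indices have been used, $\sum_iU(q_i)\le n-d$, so some unused index has $U(q_i)\le1$. Add its term to $B$ and increase $x$ by $s$. After $d$ steps, $\lambda_{\max}(B)<(m+1)/\Phi_0+ds=\eta$. Discard these $d$ rows. ∎

**Theorem 1.** *Let $m,p\ge1$ and $\|H\|\le c$, and suppose that $\eta<1$ in Lemma 1. From every initial guess there is a run that discards exactly $d$ rows at each mixing step and satisfies*

$$
\|\mathbf r^{(z+1)p}\|\le c^p\left[1-\Big(\frac{\eta}{2-\eta}\Big)^2\right]^{-1/2}\|\mathbf r^{zp}\| .
$$

*This run converges if $\eta/(2-\eta)<\sqrt{1-c^{2p}}$.*

*Proof.* Apply Lemma 1 to the span $\mathcal W$ of $\mathbf r^k$ and the columns of $R_k$. The selection is injective on $\mathcal W$, so Assumption 1 holds.

Write $\bar{\mathbf r}^k=\mathbf r_*+\mathbf e$, where $\mathbf r_*$ is the exact least-squares residual and $\mathbf e\in\operatorname{range}R_k$. The normal equations give $\mathbf e^T\mathbf r_*=0$ and $\mathbf e^TP_k\bar{\mathbf r}^k=0$. The compression of $P_k$ to $\mathcal W$ has its spectrum in $[1-\eta,1]$, so

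$$
\|\mathbf e\|^2=\mathbf e^T\Big(I-\frac{2}{2-\eta}P_k\Big)\bar{\mathbf r}^k\le\frac{\eta}{2-\eta}\|\mathbf e\|\,\|\bar{\mathbf r}^k\| .
$$

Combine this with $\|\bar{\mathbf r}^k\|^2=\|\mathbf r_*\|^2+\|\mathbf e\|^2$, $\|\mathbf r_*\|\le\|\mathbf r^k\|$, and (1). ∎

## 4 Divergence analysis for arbitrary row selection

From now on $p>m$. We write $a=p-m$, $\varepsilon=1-c$ and $\delta=d/n$.

Our examples have one slowly rotating plane and $m-1$ further, fast modes. Exact mixing lets the residual rotate in the slow plane while it decays. Discarding rows pulls the residual toward fixed directions. When this pull is strong enough to stop the rotation, the residual grows.

The mechanism resembles the phase locking of oscillators [14]. Lagrange weights for normal matrices of order $m+1$, which we use below, are familiar from the study of restarted GMRES [15, 16]. Repeating one row many times is a standard device in lower bounds for a single fit; see, for example, [10].

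### 4.1 Construction of the fixed-point operator

Fix distinct numbers $\zeta_1,\dots,\zeta_{m-1}\notin\{0,1\}$ in the closed unit disc, forming a set closed under conjugation. Let $F$ be the real space of all $\xi\in\mathbb C^{m-1}$ such that $\xi_{l'}=\bar\xi_l$ whenever $\zeta_{l'}=\bar\zeta_l$. The space $V=\mathbb C\times F$ has real dimension $m+1$. Define

$$
\langle v,w\rangle=\operatorname{Re}(v_0\bar w_0)+\sum_{l}v_l\bar w_l,\qquad H_0v=c\,(e^{i\theta}v_0,\zeta_1v_1,\dots,\zeta_{m-1}v_{m-1}).
$$

Here $\theta>0$ is small, and $l$ always ranges over $1,\dots,m-1$.

Given an orthonormal basis $f_0,\dots,f_m$ of $V$ and $n>m$, define an isometry $J:V\to\mathbb R^n$ by

$$
(Jv)_j=\langle v,f_j\rangle\quad(1\le j\le m),\qquad (Jv)_j=\frac{\langle v,f_0\rangle}{\sqrt{n-m}}\quad(j>m).
$$

We call the first $m$ rows *heavy* and the others *light*. Our matrix is $H=JH_0J^T$. It is normal and has norm $c$.

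The eigenvalues of $H_0$ are $\lambda_\pm=ce^{\pm i\theta}$ and $\lambda_l=c\zeta_l$. Let $L_\pm,L_l$ be their Lagrange polynomials, and put

$$
\alpha=2\lambda_+^{-a}L_+(1)=|\alpha|e^{-i\gamma},\qquad \alpha_l=\lambda_l^{-a}L_l(1),\qquad \tau=1-\operatorname{Re}\alpha-\sum_l\alpha_l .
$$

Implied constants below may depend on $m$, $p$, the $\zeta_l$, the basis, and the constant $C$ of Theorem 2(i). They never depend on $n$, $d$, the step, or the run.

**Lemma 2.** *As $\theta\to0$ and $\varepsilon/\theta\to0$,*

$$
\begin{aligned}
\alpha_l&=\theta^2\beta_l\big(1+O(\theta+\varepsilon/\theta)\big), & |\alpha|&=1+O(\theta+\varepsilon/\theta),\\
\gamma&=(\varepsilon/\theta+B\theta)(1+o(1)), & \tau&=\theta^2(T+o(1)),
\end{aligned}
$$

*where*

$$
\beta_l=\frac{\zeta_l^{-a}}{(1-\zeta_l)^2}\prod_{j\ne l}\frac{1-\zeta_j}{\zeta_l-\zeta_j},\qquad B=a+\frac12+\sum_l\operatorname{Re}\frac1{1-\zeta_l}>0,
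$$

$$
T=\prod_l\Big(1-\frac1{\zeta_l}\Big)\cdot[\lambda^{a-1}]\,\frac1{(1-\lambda)^3\prod_l(1-\lambda/\zeta_l)} .
$$

*Here $[\lambda^j]$ denotes the Taylor coefficient of order $j$ at zero.*

*Proof.* The first three estimates follow by expanding

$$
\alpha_l=\frac{\lambda_l^{-a}\,|1-\lambda_+|^2}{(\lambda_l-\lambda_+)(\lambda_l-\lambda_-)}\prod_{j\ne l}\frac{1-\lambda_j}{\lambda_l-\lambda_j},\qquad
\alpha=\lambda_+^{-a}\Big(1-i\,\frac{1-c\cos\theta}{c\sin\theta}\Big)\prod_l\frac{1-\lambda_l}{\lambda_+-\lambda_l},
$$

with $|1-\lambda_+|^2=\varepsilon^2+2c(1-\cos\theta)$.

The number $\tau$ is the error at $1$ when $\lambda^{-a}$ is interpolated at the $m+1$ eigenvalues. The divided difference of $\lambda^{-a}$ at nodes $x_0,\dots,x_{m+1}$ is

$$
(-1)^{m+1}\prod_jx_j^{-1}\cdot[\lambda^{a-1}]\prod_j(1-\lambda/x_j)^{-1}.
$$

Newton's error formula therefore gives

$$
\tau=\prod_x\Big(1-\frac1x\Big)\cdot[\lambda^{a-1}]\,\frac1{(1-\lambda)\prod_x(1-\lambda/x)},
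$$

where $x$ runs over the eigenvalues. The last estimate follows. ∎

We next choose the basis. For $h\in F$ with positive entries, put

$$
u=(1+\|h\|^2)^{-1/2},\qquad f_0=u\,(1,h).
$$

Call an orthonormal completion $f_1,\dots,f_m$ *adapted* if each $f_j$ is a positive multiple of a vector $(e^{i\varphi_j},\xi^{(j)})$ such that the phases $\varphi_j\in(-\pi/2,\pi/2)$ are distinct and non-zero, and all $\xi^{(j)}_l\ne0$.

**Lemma 3.** *Let $m\ge2$.*

*(a) There is an adapted basis with $\varphi_j<\pi/4$ for all $j$.*

*(b) If $\beta\in F$ and $\langle\beta,h\rangle>0$, there is an adapted basis with $\langle\xi^{(j)},\beta\rangle<0$ for all $j$.*

*Proof.* The vectors $g=u(\|h\|,-h/\|h\|)$ and $e=(i,0)$ are orthonormal in $f_0^\perp$. The slow coordinate of any $f\in f_0^\perp$ is $u\|h\|\langle f,g\rangle+i\langle f,e\rangle$.

(a) Take $\omega_1\in(0,1)$. For $j\ge2$, put $\omega_j=(1-\omega_1)/(m-1)$ and $s_j=1/2$. Define $s_1<0$ by $\sum_j\omega_js_j=0$. As $\omega_1$ goes from $0$ to $1$, the sum $\sum_j\omega_js_j^2$ goes continuously from $\infty$ to $0$. Choose $\omega_1$ so that it equals $(u\|h\|)^{-2}$.

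Then $(\sqrt{\omega_j})_j$ and $(u\|h\|\sqrt{\omega_j}\,s_j)_j$ are orthonormal in $\mathbb R^m$. They are thus the coordinates of $g$ and $e$ in some orthonormal basis of $f_0^\perp$. For this basis, $\cos\varphi_j>0$ and $\tan\varphi_j=s_j<1$.

(b) The vector $g$ has positive inner product with the projection of $(0,-\beta)$ onto $f_0^\perp$. The open positive orthant of $\mathbb R^m$ contains pairs of vectors at every angle in $[0,\pi/2)$. Hence both vectors have positive coordinates in some orthonormal basis of $f_0^\perp$. This gives $\cos\varphi_j>0$ and $\langle\xi^{(j)},\beta\rangle<0$.

In both cases the strict inequalities survive small rotations of $f_0^\perp$. Each remaining requirement says that a polynomial on $SO(m)$ is non-zero. None of these polynomials vanishes identically, because $g$ has non-zero fast coordinates and any two basis vectors can be rotated to $g$ and $\pm e$. Since $SO(m)$ is a connected real-analytic manifold, an arbitrarily small rotation meets all the requirements. ∎

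For $m\ge2$, fix an interval $\mathcal I=[\varphi_-,\varphi_+]\subset(-\pi/2,\pi/2)$ that contains all $\varphi_j$ and has $0$ in its interior. In case (a), take $\varphi_+=\pi/4$. For $m=1$, take $f_0=1$, $f_1=-i$, $u=1$ and $\mathcal I=[-\pi/2,\pi/4]$.

We call $J^T\bar{\mathbf r}^{zp}$ the *state* after $z$ cycles. We write it as

$$
v=\pm\rho\,(e^{i\varphi},\xi),\qquad \rho>0,
$$

and use primes for the next state. We allow every initial residual whose state has $\varphi\in\mathcal I$ and $|\xi_l|\ge1$ for all $l$. These residuals form a cone with non-empty interior.

**Lemma 4.** *Suppose that all $\xi_l\ne0$, and put $\tilde\xi_l=\bar\alpha_l/(|\alpha|\bar\xi_l)$. The next mixing step, if it discards at least $d\ge1$ rows, is of one of two types.*

- *In a **vertex step**, $v'$ is a multiple of one of $f_1,\dots,f_m$.*
- *In a **regular step**, only light rows are discarded, say $d'$ of them. With $\kappa=d'/(n-m-d')\in[\delta,\infty]$, the state $v'$ is a multiple of*

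$$
\big(e^{i(\varphi+\gamma)}+y,\ \tilde\xi+yh\big),\qquad y=\kappa u^2\big(\cos(\varphi+\gamma)+\langle\tilde\xi,h\rangle\big). \tag{2}
$$

*For $\kappa=\infty$, this means a multiple of $(1,h)$. Whenever $v'=\pm\rho'(e^{i\varphi'},\xi')$, we have, with $\Delta=\varphi'-\varphi$,*

$$
\frac{\rho}{\rho'}=\Big|\operatorname{Re}(\alpha e^{i\Delta})+\sum_l\alpha_l\frac{\xi_l'}{\xi_l}\Big| . \tag{3}
$$

*Proof.* Since $a\ge1$, equation (1) shows that the stored residuals are $JH_0^av,\dots,JH_0^pv$. Thus $v'$ is chosen among the vectors $H_0^aq(H_0)v$, where $q$ is a real polynomial with $\deg q\le m$ and $q(1)=1$. By Lagrange interpolation, these vectors form the hyperplane

$$
\operatorname{Re}\Big(\alpha\frac{v_0'}{v_0}\Big)+\sum_l\alpha_l\frac{v_l'}{v_l}=1 .
$$

This proves (3) and shows that $R_k$ has rank $m$. The normal to the hyperplane is $w=(e^{i(\varphi+\gamma)},\tilde\xi)$.

The squared reduced objective is $\sum_{j=0}^m\omega_j\langle v',f_j\rangle^2$. Here $\omega_0$ is the fraction of light rows kept, and $\omega_j\in\{0,1\}$ for $j\ge1$. By Assumption 1, this form is positive definite on $w^\perp$. So at most one $\omega_j$ vanishes, and in that case $\langle f_j,w\rangle\ne0$ and the minimizer is a multiple of $f_j$.

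If no $\omega_j$ vanishes, then $1/\omega_0=1+\kappa$. The minimizer is a multiple of $w+\kappa\langle w,f_0\rangle f_0$, which is (2). ∎

The influence of the fast modes on the growth of $\rho$ is measured by the real number

$$
E=\sum_l\alpha_l\Big(\frac{\xi'_l}{\xi_l}-1\Big).
$$

**Lemma 5.** *Let $T>0$, and let $\theta$ and $\varepsilon/\theta$ be sufficiently small. Put $\nu=(1+\cos(\varphi_+-\varphi_-))/20$.*

*(a) Suppose that a regular step has $\varphi\in\mathcal I$ and $y>0$. If $\varphi+\gamma\le\varphi_+$ or $y\sin\varphi_+\ge\gamma$, then $\varphi'\in\mathcal I$.*

*(b) Suppose that along a run all phases lie in $\mathcal I$, all $\xi_l\neq0$, and $\sup|E|$ is sufficiently small. Suppose also that*

$$
\sum_{z<Z}\big(E_z-\nu\Delta_z^2\big)\le\tfrac14T\theta^2Z+K_0\qquad\text{for all }Z, \tag{4}
$$

*with $K_0$ independent of $Z$. Then the run diverges exponentially.*

*Proof.* (a) By (2), $\varphi'$ lies between $0$ and $\varphi+\gamma$. As $\gamma>0$, this gives $\varphi'\ge\varphi_-$. If $\varphi+\gamma>\varphi_+$, then

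$$
\operatorname{Im}\big[(e^{i(\varphi+\gamma)}+y)e^{-i\varphi_+}\big]\le\gamma-y\sin\varphi_+\le0,
$$

so $\varphi'\le\varphi_+$ in this case too.

(b) Put $\gamma_1=|\alpha|\sin\gamma=o(1)$. The expression inside the modulus in (3) equals

$$
S=1-\tau-(1-\cos\Delta)\operatorname{Re}\alpha+\gamma_1\sin\Delta+E .
$$

For $|\Delta|\le\pi$ we have $1-\cos\Delta\ge\Delta^2/5$ and $|\sin\Delta-\Delta|\le\Delta^2$. Since $\nu\le1/10$, it follows that

$$
S\le1-\tau-\nu\Delta^2+\gamma_1\Delta+E .
$$

The same bound holds for $-S$, because $-S\le1-20\nu+o(1)$ and $\nu\Delta^2\le10\nu$. Hence

$$
\log(\rho'/\rho)\ge1-|S|\ge\tau+\nu\Delta^2-E-\gamma_1\Delta .
$$

The increments $\Delta$ telescope, and their sum stays bounded because the phase remains in $\mathcal I$. With $\tau\ge\frac34T\theta^2$ and (4), we obtain $\log\rho_Z\ge\frac12T\theta^2Z-\text{const}$. Finally, (1) gives $\|\mathbf r^{Zp+j}\|\ge c^p\rho_Z$ for $1\le j\le p$. ∎

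To verify (4), we split a run into *stretches*, which are maximal sequences of consecutive regular steps. A finite stretch is followed by a vertex step, called its *closing step*.

Apart from possibly the first step of the run, every remaining step goes from some $f_j$ to some $f_{j'}$. If $j=j'$, then $E=\Delta=0$. Otherwise $E=O(\theta^2)$ and $|\Delta|$ is bounded below. Such steps contribute nothing positive to (4), so only stretches and their closing steps need to be examined.

### 4.2 Divergence with a fixed number of discarded rows

Put $N=2p-m$ and $M=\lfloor(m-1)/2\rfloor$. In this subsection the $\zeta_l$ are

$$
e^{\pm2\pi ij/N}\quad(1\le j\le M),\qquad\text{together with }-1\text{ if }m\text{ is even}. \tag{5}
$$

**Lemma 6.** *For the nodes (5), $B=N/2$, $T>0$, and all $\beta_l$ are real. If $m$ is odd or $p$ is even, all $\beta_l$ are positive. If $m\ge4$ is even and $p$ is odd, then $\sum_l\beta_l>0$.*

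*Proof.* On the unit circle, $\operatorname{Re}(1-\zeta)^{-1}=1/2$. Hence $B=a+m/2=N/2$.

Write $\zeta_l=e^{i\psi_l}$ with $0<\psi_l<2\pi$. Then

$$
\beta_l=-\frac{e^{-iN\psi_l/2}}{4\sin^2(\psi_l/2)}\prod_{j\ne l}\frac{\sin(\psi_j/2)}{\sin((\psi_j-\psi_l)/2)} .
$$

At $\psi_l=2\pi j/N$ with $j\le M$, the exponential equals $(-1)^j$, and exactly $j-1$ denominators in the product are negative. So $\beta_l>0$, and the conjugate node has the same weight. At the node $-1$, the same count gives the sign $(-1)^{N/2+m/2}=(-1)^p$.

Let $m\ge4$ be even. Interpolating $(1+\lambda)/2$ at the $\zeta_l$ gives

$$
\sum_l\beta_l\,\zeta_l^a(1-\zeta_l)^2\,\frac{1+\zeta_l}2=1 .
$$

The term at $-1$ vanishes, so the other weights sum to more than $1/4$. The weight at $-1$ has modulus $\frac14\prod_{j=1}^M\tan^2(\pi j/N)$. Pairing $j$ with $M+1-j$ and using $M+1<N/2$ shows that this is less than $1/4$. Thus $\sum_l\beta_l>0$.

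It remains to consider $T$. The product $\prod_l(1-1/\zeta_l)$ is positive. For $0\le s<a$, the $q$-binomial theorem gives

$$
[\lambda^s]\prod_{j=-M}^{M}\frac1{1-e^{2\pi ij/N}\lambda}=\prod_{r=1}^s\frac{\sin(\pi(2M+r)/N)}{\sin(\pi r/N)}>0,
$$

because $2M+s<N$. The series defining $T$ is this series multiplied by $(1-\lambda)^{-2}$ for odd $m$, and by $(1-\lambda)^{-1}(1-\lambda^2)^{-1}$ for even $m$. Both factors have positive coefficients, so $T>0$. ∎

The next lemma holds for any nodes and any adapted basis. It covers the case in which the rotation is much weaker than the pull of the discarded rows.

**Lemma 7.** *Let $m\ge2$, $\theta\le t\delta$ and $\varepsilon=t\theta\delta$, with $t>0$ sufficiently small. Put $\nu_1=\frac12u^2\min_{\mathcal I}\cos$. In every run that discards at least $d$ rows per mixing step, all phases lie in $\mathcal I$. Moreover, each regular step satisfies $\tilde\xi=O(t^2\delta)$, $y\ge\nu_1\delta$, and*

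$$
\xi_l'=Yh_l\big(1+O(t^2)\big),\qquad Y:=\frac{y}{|e^{i(\varphi+\gamma)}+y|}\in[\nu_1\delta/2,\,1].
$$

*Here $Y=1$ if $\kappa=\infty$, and the implied constants do not depend on $t$.*

*Proof.* Let $\nu_2$ be the smallest of the numbers $1$, $|\xi^{(j)}_l|$ and $\nu_1h_l/4$. We show by induction that $\varphi\in\mathcal I$ and $|\xi_l|\ge\nu_2\delta$. This holds initially and after every vertex step.

In a regular step, Lemma 2 and the induction hypothesis give $\gamma=O(t\delta)$ and $\tilde\xi=O(\theta^2/\delta)=O(t^2\delta)$. Hence $y\ge\nu_1\delta$ for small $t$, and Lemma 5(a) gives $\varphi'\in\mathcal I$. Also $\tilde\xi_l/y=O(t^2)$ and $y/(1+y)\le Y\le1$. Now (2) gives the stated formula, which completes the induction. ∎

**Theorem 2.** *Let $p>m\ge1$.*

*(i) Suppose that $m$ is odd or $p$ is even, and let $C>\sqrt{8(2p-m)}$. There is $\delta_0>0$ such that, for all integers $n,d$ with $1\le d\le\delta_0n$, some normal $H\in\mathbb R^{n\times n}$ with*

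$$
\|H\|=1-\Big(\frac{d}{Cn}\Big)^2
$$

*defeats all runs that discard exactly $d$ rows at each mixing step.*

*(ii) If $m\ge4$ is even and $p$ is odd, the same conclusion holds for some $C=C(m,p)$.*

*Proof.* Use the nodes (5). Since $m/n\le m\delta$, every regular step has $\kappa=\delta(1+O(\delta))$.

**(i)** *Choice of parameters.* Put $\varepsilon=\delta^2/C^2$ and $\theta=\sqrt{2\varepsilon/N}$. Then

$$
\delta=D\theta,\qquad D=C\sqrt{N/2}>2N,\qquad \gamma=N\theta(1+o(1)).
$$

Take $h_l=\sqrt{\beta_l/\sigma}$, with $\sigma$ fixed so large that $Du^2>2N$. For $m\ge2$, use the basis of Lemma 3(a).

Suppose that a regular step has $\varphi\in\mathcal I$, $\tilde\xi=O(\theta)$ and $\varphi+\gamma>\pi/4$. Then

$$
y\sin(\pi/4)=\tfrac12Du^2\theta\,(1+o(1))\ge\gamma . \tag{6}
$$

If $m=1$, then $y=\kappa\cos(\varphi+\gamma)>0$ and $E=0$, so (6) and Lemma 5 finish the proof. Assume from now on that $m\ge2$.

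*The fast modes along a stretch.* Write $\xi_l=\theta h_l\chi_l$. Put $\Lambda(\varphi)=Du^2\cos\varphi$ and $\Lambda_0=\min_{\mathcal I}\Lambda>0$. As long as $\varphi\in\mathcal I$ and all $|\chi_l|\ge\Lambda_0/2$, Lemma 2 gives

$$
\tilde\xi_l=\theta h_l\sigma/\bar\chi_l+O(\theta^2),\qquad y=\theta\Lambda(\varphi)+O(\theta^2)>0 .
$$

By (2), (6) and Lemma 5(a), a regular step then satisfies

$$
\varphi'\in\mathcal I,\qquad\Delta=O(\theta),\qquad \chi'_l=\frac{\sigma}{\bar\chi_l}+\Lambda(\varphi)+O(\theta). \tag{7}
$$

At the start of a stretch, $1/\chi_l=O(\theta)$. Let $\varphi^{[s]}$ be the phase after $s$ steps of the stretch, and define

$$
U_1=\Lambda(\varphi^{[0]}),\qquad U_{s+1}=\frac\sigma{U_s}+\Lambda(\varphi^{[s]}).
$$

Then $\Lambda_0\le U_s\le D+\sigma/\Lambda_0$ and

$$
\frac{\sigma}{U_sU_{s+1}}\le\mu:=\frac{\sigma}{\sigma+\Lambda_0^2}<1 .
$$

Write $\chi_l=U_s(1+e_{l,s})$ after $s$ steps. By (7), there is a constant $K$ such that

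$$
|e_{l,1}|\le K\theta,\qquad |e_{l,s+1}|\le\frac{\mu|e_{l,s}|}{1-|e_{l,s}|}+K\theta .
$$

For small $\theta$, induction gives $|e_{l,s}|\le2K\theta/(1-\mu)\le1/2$. In particular, the hypotheses of (7) hold throughout the stretch.

The recurrence also gives $|U_{s+2}-U_{s+1}|\le\mu|U_{s+1}-U_s|+O(\theta)$. Hence $U_{s+1}/U_s-1=O(\mu^s+\theta)$.

*Verification of (4).* The first step of a stretch has $E=O(\theta^2)$, and step $s+1$ has $E=O(\theta^2\mu^s+\theta^3)$. Thus the first $s$ steps contribute $O(\theta^2+s\theta^3)$ in total.

Suppose that the stretch closes at $f_j$ after $s$ steps. Since $\beta_l=\sigma h_l^2$, the closing step has

$$
E=\frac{\theta\sigma}{U_s}\langle\xi^{(j)},h\rangle+O(\theta^2)=-\frac{\theta\sigma}{U_s}\cos\varphi_j+O(\theta^2).
$$

The second equality uses $f_j\perp f_0$. This contribution is negative and of exact order $\theta$, so it outweighs the $O(\theta^2)$ term of its stretch. The sum in (4) is therefore at most $O(\theta^3Z+\theta^2)$. As $E=O(\theta)$ at every step, Lemma 5(b) applies.

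**(ii)** Take $h_l=1$. By Lemmas 6 and 3(b), there is an adapted basis with $\langle\xi^{(j)},\beta\rangle<0$ for all $j$. Put $\theta=t\delta$ and $\varepsilon=t^2\delta^2$, so that Lemma 7 applies.

Every regular step has $\Delta=O(\delta)$ and $Y=\delta u^2\cos\varphi\,(1+O(\delta))$. Consecutive values of $Y$ in a stretch thus have ratio $1+O(\delta)$. The first step of a stretch has $E=O(\theta^2)$, and each later step has $E=O(\theta^2(t^2+\delta))$. A closing step has

$$
E=\frac{\theta^2}{Y}\big(\langle\xi^{(j)},\beta\rangle+O(t)\big)+O(\theta^2).
$$

Fix $t$ small, and then take $\delta_0$ small. The closing term is negative and of order $\theta^2/\delta$, so it outweighs the first step. The later steps have $E\le T\theta^2/4$, and every step has $E=O(t^2\delta)$. Lemma 5(b) gives the result with $C=1/t$. ∎

### 4.3 Divergence with an adaptive number of discarded rows

The number of rows in [4] changes during the run. The quantity $Y$ can then change by a factor of order $1/\delta$ in one step. We handle this by choosing nodes with $\sum_l\beta_l<0$, for which the effect of such changes is bounded by a telescoping sum.

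**Theorem 3.** *Let $p>m\ge1$, and exclude the case in which $m=2$ and $p$ is even. There is $t=t(m,p)>0$ such that, for all $n>m$ and $1\le d\le n-m$, some normal $H\in\mathbb R^{n\times n}$ with*

$$
\|H\|=1-t^2\Big(\frac dn\Big)^{5/2}
$$

*defeats all runs that discard at least $d$ rows at each mixing step.*

*Proof.* Put $\theta=t\delta^{3/2}$ and $\varepsilon=t\theta\delta$, so that $\gamma=O(t\delta)$. All estimates are as $t\to0$, uniformly in $\delta\in(0,1]$.

If $m=1$, then $T=a(a+1)/2$ and $E=0$, and regular steps have $y\ge\delta\cos(\varphi+\gamma)>0$. Both parts of Lemma 5 apply directly.

For $m\ge2$, we choose nodes with $T>0$ and $\beta_*:=-\sum_l\beta_l>0$.

- If $m=2$ and $p$ is odd, take $\zeta_1=-1$. Then $\beta_1=-1/4$, and $T>0$ by Lemma 6.
- If $m\ge3$, let $\zeta_2,\dots,\zeta_{m-1}$ be the roots of $\lambda^{m-2}=1/2$. As $\zeta_1\to0^+$, the formulas of Lemma 2 give $\beta_1\sim-\zeta_1^{-a}$ and $T\sim\zeta_1^{-a}$, while the other $\beta_l$ stay bounded. Fix a sufficiently small $\zeta_1>0$.

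Take $h_l=1$ and any adapted basis, and apply Lemma 7. Consider a step of a stretch other than the first, and let $q$ be the ratio of its value of $Y$ to the preceding one. For a constant $K$ and $t<\beta_*/K$,

$$
E\le\theta^2\big[-\beta_*(q-1)+Kt(q+1)\big]\le\theta^2\big[-(\beta_*-Kt)\log q+2Kt\big].
$$

The logarithms telescope, and $Y\in[\nu_1\delta/2,1]$. The first step of the stretch has $E=O(\theta^2)$, and the closing step has $E=O(\theta^2/\delta)$. So the first $s$ steps of a stretch, with or without a closing step, satisfy

$$
\sum E\le2Kt\theta^2s+O(\theta^2/\delta)=2Kt\theta^2s+O(t^2\delta^2). \tag{8}
$$

Every stretch, except possibly one starting at the initial state, starts at a phase $\varphi_j\ne0$. By (2), its first step satisfies

$$
|\sin(\varphi'-\varphi_j-\gamma)|=Y\,|\sin(\varphi_j+\gamma)| .
$$

Since $Y\ge\nu_1\delta/2$ and $\gamma=O(t\delta)$, this step has $|\Delta|\ge\nu_3\delta$, with $\nu_3>0$ independent of $t$.

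For small $t$, the term $\nu\Delta^2$ of this step outweighs the last term of (8), and $2Kt\le T/4$. Hence (4) holds. Every step has $E=O(\theta^2/\delta)=O(t^2)$, so Lemma 5(b) applies. ∎

The classes of runs in Theorems 2 and 3 are not empty. Along every such run $\langle w,f_0\rangle>0$, so discarding $d$ light rows always satisfies Assumption 1.

## 5 Consequences for Reduced Alternating AA

Call a fraction $\delta\in[0,1)$ *safe* for $c$ if the following holds for all sufficiently large $n$: for every $d\le\delta n$, every $H$ with $\|H\|\le c$, and every initial residual, some run that discards exactly $d$ rows per mixing step converges. Let $\delta_*(c)$ be the supremum of the safe fractions.

**Corollary 1.** *Let $p>m$. If $m$ is odd or $p$ is even, then*

$$
\sqrt{8p}\ \le\ \liminf_{c\to1}\frac{\delta_*(c)}{\sqrt{1-c}}\ \le\ \limsup_{c\to1}\frac{\delta_*(c)}{\sqrt{1-c}}\ \le\ \sqrt{8(2p-m)} .
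$$

*If $m\ge4$ is even and $p$ is odd, the same holds with a finite constant $C(m,p)$ on the right.*

*Proof.* For $d\le\delta n$ and $n\to\infty$, Lemma 1 has $\eta\le\delta/(1-\delta)+o(1)$. By Theorem 1, a fraction $\delta<1/2$ is therefore safe if

$$
\frac{\delta}{2-3\delta}<\sqrt{1-c^{2p}} .
$$

The right-hand side is asymptotic to $\sqrt{2p(1-c)}$, which gives the lower bound.

For the upper bound, apply Theorem 2 with $d=\lceil Cn\sqrt{1-c}\,\rceil$. The resulting matrix has norm at most $c$. Hence $\delta_*(c)\le C\sqrt{1-c}$ for $c$ close to $1$. ∎

The arithmetic cost of a tall least-squares solve is essentially proportional to the number of rows kept. In the cases covered by Corollary 1, the relative saving compatible with guaranteed convergence thus vanishes like $\sqrt{1-c}$.

**Remark 1 (small residuals and the monotonicity check).** The divergent initial residuals form a cone, so the examples apply at arbitrarily small residual norms. For short histories, a small residual alone does not justify discarding more rows. This does not conflict with the backward error bounds of [4], which concern one solve with full history.

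The algorithm of [4] also adds rows when the residual fails to decrease between mixing steps. On the examples of Theorem 3, a run that passes this check forever must at some step keep more than $n-d$ rows. For $d=1$, it must solve the full problem.

**Remark 2 (restarted AA).** Suppose that the history is erased after each cycle. A cycle starts from the residual $H\bar{\mathbf r}$ and produces $m$ further residuals by any combination of Richardson and mixing steps. It ends with a reduced mixing step whose matrix has rank $m$.

The $m+1$ residuals lie in $\{Hq(H)\bar{\mathbf r}:\deg q\le m,\ q(1)=1\}$, and the rank condition makes this set their affine hull. The states therefore follow Lemma 4 with $a=1$. Theorems 2 and 3 for $p=m+1$ thus give divergence of the restarted method, whatever its inner mixing frequency, from $\mathbf r^0=HJv$ for every allowed initial state $v$.

**Remark 3 (rescaling).** The obstruction is specific to unweighted selection. By [13, Theorem 3.1], $O(m/\eta^2)$ *reweighted* rows preserve squared norms on $\mathcal W$ up to factors in $[1-\eta,1]$; see also [8]. The proof of Theorem 1 then gives convergence with $O(m/(1-c^{2p}))$ rows, independently of $n$. Like Lemma 1, this is an existence statement, since finding the rows this way costs at least as much as the full solve.

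## 6 Conclusion and future development

For histories shorter than the mixing period, the worst-case limit of Reduced Alternating AA comes from unweighted, rank-preserving selection itself, so a better selection rule cannot remove it. With a fixed number of rows, the safe fraction has order $\sqrt{1-c}$, except possibly when $m=2$ and $p$ is odd. When $m$ is odd or $p$ is even, our bounds on the leading constant differ by the factor $\sqrt{2-m/p}$.

Several cases remain open.

- For an adaptive number of rows, and for a fixed number when $m=2$ and $p$ is odd, our bounds leave a gap between the exponents $1/2$ and $2/5$.
- We have no adaptive result for $m=2$ and even $p$.
- The divergence proofs do not cover sliding windows with $m\ge p$, which include the settings tested in [4].

Our matrices are also non-symmetric and have $m$ dominant rows. It would be useful to know how much larger the safe fraction is when either feature is absent.
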